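\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sech}{\operatorname{sech}}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Type II Phase Resetting is Optimal for Stochastic Synchrony at Every
Noise Amplitude under a Curvature-Dominated Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uncoupled phase oscillators that share a white noise input synchronize at a
rate set by their phase-resetting curve (PRC). Abouzeid and Ermentrout
optimized this rate under a quadratic constraint on the PRC and its first two
derivatives, and found by a formal weak-noise expansion that the optimum is of
Type II. Here we remove the assumption of weak noise. When the second
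derivative dominates the constraint, in an explicit sense that covers all of
their cases involving that derivative, we prove that at every noise amplitude
the sinusoid synchronizes strictly faster than every admissible non-negative
(Type I) PRC. Optimal PRCs exist, and all of them change sign. For any
constraint that involves the second derivative, Type I rates grow at most
linearly in the noise amplitude $\sigma$, while the rate of the sinusoid grows
like $\sigma^2/\ln\sigma$. Some restriction on the constraint is necessary:
if it ignores the size of the PRC and weights the first derivative heavily, the
weak-noise optimum is of Type I, and we locate the transition exactly.
\end{abstract}

\maketitle

\section*{Introduction}

Oscillators need not interact in order to synchronize. A shared fluctuating
input can be enough \cite{teramae,goldobin}, and the effect has been observed
in neurons \cite{galan2006}. In a phase model, the speed of this stochastic
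synchrony is measured by a Lyapunov exponent that depends on the oscillator
only through its frequency and its phase-resetting curve (PRC). Neural PRCs
fall into two classes, associated with two ways in which repetitive firing can
begin \cite{brown}. Type I curves, such as $1-\cos$, keep one sign. Type II
curves, such as $\sin$, take both signs.

Comparisons of these two examples showed that the Type II curve is the better
synchronizer \cite{galan2007,marella}. Abouzeid and Ermentrout \cite{AE} then
asked which curve is best among all those obeying a constraint on size and
smoothness. They expanded the Euler-Lagrange equations in the noise amplitude
and obtained a nearly sinusoidal solution. Hata, Arai, Gal\'an and Nakao
\cite{hata} treated the analogous problem for sparse Poisson impulses, where
numerical solutions pass from a sinusoid to a sawtooth. At finite white noise,
the exponents of the two canonical curves are known from the theory of
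one-dimensional localization \cite{halperin,ovchinnikov,bouchaud,comtet}.

These results concern either critical points in a limiting regime or individual
curves. To our knowledge, no bound has been available that separates the whole
Type I class from the optimum at finite noise. The obstacle is that the
exponent involves the stationary distribution of the phase, which depends on
the PRC nonlinearly and nonlocally.

In this paper we prove such a bound. If the constraint is dominated by the
second derivative, then the sinusoid outperforms all admissible Type I curves
at every noise amplitude, so every global optimum is of Type II. The idea is to
study the product of the PRC and the stationary density. Fast synchronization
requires this product to have a large variance, and the Fokker-Planck equation
limits the variance when the product keeps one sign.

Section \ref{sec:opt} sets up the problem and states the results. We compute
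the rate of the sinusoid in Section \ref{sec:sine}. Section \ref{sec:id}
collects exact identities for Type I curves, from which we derive bounds for
weak and moderate noise in Section \ref{sec:var} and for strong noise in
Section \ref{sec:strong}. The rates are compared in Section \ref{sec:compare}.
In Section \ref{sec:weak} we determine the global optimum in the weak-noise
limit and its dependence on the constraint. Existence questions are settled in
the appendix.

\section{\label{sec:opt}Constrained Optimization}

We use the phase model of \cite{teramae,AE}, the Stratonovich equation
\[
d\theta=dt+\sigma\Delta(\theta)\circ dW,\qquad \theta\in\mathbb R/\mathbb Z ,
\]
in which $\Delta$ is the PRC and $\sigma>0$ is the noise amplitude. Two copies
driven by the same noise have the Lyapunov exponent \cite{AE}
\begin{equation}
\lambda(\Delta)=\frac{\sigma^2}{2}\int_0^1\Delta''\Delta P\,d\theta ,
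\label{lambda}
\end{equation}
where $P$ is the stationary density of the phase. We take Eq.~(\ref{lambda}) as
the definition of $\lambda$ for all $\Delta$ in the periodic Sobolev space
$H^2$. The appendix shows that there is exactly one continuous stationary
density, and that $\lambda$ is continuous along weakly convergent sequences in
$H^2$.

Fix $a,b\ge0$ and $c>0$. We call $\Delta$ \emph{admissible} if
\begin{equation}
\int_0^1 a\Delta^2+b(\Delta')^2+c(\Delta'')^2\,d\theta\le1 .
\label{constraint}
\end{equation}
This includes the curves of \cite{AE}, where equality is imposed. A curve is of
\emph{Type I} if it does not change sign, and of \emph{Type II} otherwise.
Since $\lambda(-\Delta)=\lambda(\Delta)$, Type I curves may be taken
non-negative. The sinusoid
\[
\Delta_0(\theta)=-\sqrt{2/N}\,\sin2\pi\theta,\qquad N=a+4\pi^2b+16\pi^4c,
\]
satisfies (\ref{constraint}) with equality.

\begin{theorem}\label{main}
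Suppose that
\begin{equation}
39a+76\pi^2b\le16\pi^4c .
\label{weights}
\end{equation}
Then for every $\sigma>0$,
\[
\lambda(\Delta_0)<\inf\{\lambda(\Delta):\Delta\text{ admissible and of Type I}\}.
\]
The minimum of $\lambda$ over all admissible curves is attained, and every
minimizer is of Type II. The same holds among admissible curves with
$\Delta(0)=0$.
\end{theorem}

The weights examined in \cite{AE} are $0$ or $1$. All four of their cases with
$c=1$ satisfy (\ref{weights}), because $39+76\pi^2<790$ and $16\pi^4>1558$. For
strong noise the condition can be dropped, and the ratio of the two rates is
unbounded.

\begin{theorem}\label{large}
For every Type I curve in $H^2$ and every $\sigma>0$,
\[
|\lambda(\Delta)|\le\frac{\sigma}{\sqrt5}\,\|\Delta''\|_{L^2(0,1)} .
\]
In contrast, $\lambda(\Delta_0)\sim-2\pi^2\sigma^2/(N\ln\sigma)$ as
$\sigma\to\infty$. Hence for any $a,b\ge0$ and $c>0$, the conclusions of
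Theorem \ref{main} hold for all sufficiently large $\sigma$.
\end{theorem}

For weak noise the condition cannot simply be dropped, as Theorem \ref{small}
in Section \ref{sec:weak} will show.

It is convenient to work with period $2\pi$. Write $\av{\cdot}$ for the mean
over $x\in[0,2\pi]$, and put
\[
f(x)=\sqrt\pi\,\sigma\Delta(x/2\pi),\qquad E_n=\av{(f^{(n)})^2},\qquad
\eps=\pi\sigma^2/N .
\]
The stationary Fokker-Planck equation, integrated once, and Eq.~(\ref{lambda})
become
\begin{equation}
P-f(fP)'=J,\qquad\av P=1,\qquad
\Lambda:=-\frac{\lambda}{2\pi}=-\av{f''fP},
\label{FP}
\end{equation}
where the constant $J$ is the probability current. We refer to $\Lambda$ as the
\emph{rate}. The constraint reads $aE_0+4\pi^2bE_1+16\pi^4cE_2\le N\eps$.

Fourier series give $E_1\le E_2$ and $E_0\ge2E_1-E_2$. Admissible curves
therefore satisfy $(1-\beta)E_2+\beta E_1\le\eps$ with
$\beta=(2a+4\pi^2b)/N$. Condition (\ref{weights}) says that $\beta\le1/20$, so
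it implies
\begin{equation}
0.95E_2+0.05E_1\le\eps .
\label{budget}
\end{equation}
Our bounds on Type I rates will use the constraint only in this form.

\section{\label{sec:sine}The Sinusoidal PRC}

The curve $\Delta_0$ corresponds to $f=-\sqrt{2\eps}\sin x$. Denote its rate by
$\eps h(\eps)$. In terms of Bessel functions,
\begin{equation}
h(\eps)=-z\frac{d}{dz}\ln M^2=2z\,\frac{J_0J_1+Y_0Y_1}{J_0^2+Y_0^2},
\qquad M^2=J_0(z)^2+Y_0(z)^2,\qquad z=\frac1{2\eps}.
\label{bessel}
\end{equation}
This is the known exponent of the Dirac equation with a white noise mass
\cite{ovchinnikov,bouchaud}; see also \cite{comtet}, Section 4.2. We include a
derivation in order to fix the normalization.

Let $p=P/J$, which is given by Eq.~(\ref{pformula}) of the appendix and here
has period $\pi$. On $(0,\pi)$ substitute $\cot x=-\sinh y$, so that
$\sin x=\sech y$ and $dx=\sech y\,dy$. Then
\[
p=zI(y)\cosh y,\qquad I(y)=\int_y^\infty e^{z(\sinh y-\sinh\tilde y)}\,d\tilde y,
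\qquad I'=zI\cosh y-1 .
\]
As $p$ is bounded, $I$ decays exponentially at both ends. With
$T(z)=\int_{\mathbb R}I\,dy$ we have $\int_0^\pi p\,dx=zT$. An integration by
parts gives
\[
\int_0^\pi f^2p\,dx=\int_{\mathbb R}I\sech^2y\,dy
=-z\lim_{Y\to\infty}\int_{-Y}^YI\sinh y\,dy .
\]
The last expression is a double integral in $(y,\tilde y)$, to which the region
$\tilde y>Y$ contributes at most $I(Y)\to0$ in absolute value. The remaining
region is symmetric under $(y,\tilde y)\mapsto(-\tilde y,-y)$, so we may replace
$\sinh y$ by $(\sinh y-\sinh\tilde y)/2$. The result is $-zT'(z)/2$. Since
$\Lambda=\av{f^2p}/\av p$, we get $h=-zT'/T$. Finally, putting $y=m-t$ and
$\tilde y=m+t$,
\begin{equation}
T=2\int_0^\infty\!\!\int_{\mathbb R}e^{-2z\cosh m\sinh t}\,dm\,dt
=4\int_0^\infty K_0(2z\sinh t)\,dt=\frac{\pi^2}{2}M^2 .
\label{T}
\end{equation}
The last equality is Nicholson's formula (\cite{dlmf}, Section 10.9). This
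proves (\ref{bessel}).

\begin{lemma}\label{hlemma}
The function $h$ is positive and non-increasing, and
\[
h(\eps)\ge\frac1{1+\eps^2},\qquad \frac{d\ln h}{d\ln\eps}\ge-\frac h2 .
\]
\end{lemma}

\begin{pf}
We have $h=d\ln T/d\ln\eps$. With $\sinh t=e^w$, the first integrand in
(\ref{T}) becomes $\exp(-2ze^w\cosh m)(1+e^{-2w})^{-1/2}$, which is log-concave
in $(\ln z,m,w)$. Marginals of log-concave functions are log-concave
\cite{prekopa}, so $h$ is non-increasing.

With $\sinh t=\eps s$ we get
$T=4\eps\int_0^\infty K_0(s)(1+\eps^2s^2)^{-1/2}ds$. Differentiation shows that
$1/h$ is the mean of $1+\eps^2s^2$ for the weight
$K_0(s)(1+\eps^2s^2)^{-3/2}$. Removing the decreasing factor
$(1+\eps^2s^2)^{-3/2}$ from the weight can only increase this mean. Because
$\int_0^\infty K_0\,ds=\int_0^\infty s^2K_0\,ds=\pi/2$, we obtain
$1/h\le1+\eps^2$.

The same representation gives $T\le2\pi\eps$, that is, $M^2\le2/(\pi z)$. The
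Bessel modulus satisfies $(z\,d/dz)^2M=4/(\pi^2M^3)-z^2M$ (\cite{dlmf},
Section 10.18), so $M$ is convex in $\ln\eps$. Writing a dot for $d/d\ln\eps$,
we have $\dot M/M=h/2$ and hence $0\le\ddot M/M=\dot h/2+h^2/4$.
\end{pf}

We will need four values of (\ref{bessel}), at $z=0.5$, $0.2$, $0.1$ and $0.05$:
\begin{equation}
h(1)=0.817\ldots,\quad h(2.5)=0.687\ldots,\quad h(5)=0.594\ldots,\quad
h(10)=0.515\ldots
\label{values}
\end{equation}
As $z\to0$ we have $Y_0\sim(2/\pi)\ln z$ and $Y_1\sim-2/(\pi z)$. Thus
$h\sim2/\ln\eps$, which is the asymptotic formula in Theorem \ref{large}.

\section{\label{sec:id}Steady-State Identities}

We now turn to Type I curves. Mollifying $f\ge0$ and adding a small positive
constant does not increase $E_1$ or $E_2$, and changes $\Lambda$ arbitrarily
little. In Sections \ref{sec:id}--\ref{sec:strong} we may therefore assume that
$f$, and with it $P$, is smooth and strictly positive. Define
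\[
g=fP,\qquad u=g'/P,\qquad v=fP'/P .
\]
By Eq.~(\ref{FP}),
\begin{equation}
f'=u-v,\qquad gu=P-J,\qquad gg'=P(P-J),\qquad uv=(P-J)P'/P^2 .
\label{basic}
\end{equation}
For any bounded measurable $\varphi$, the last two relations exhibit the
following as means of derivatives of periodic functions:
\begin{equation}
\av{\varphi(g)P(P-J)}=0,\qquad\av{\varphi(P)uv}=0 .
\label{null}
\end{equation}
In particular $J=\av{P^2}\ge1$, and
\begin{equation}
\Lambda=\av{f'g'}=\av{u^2P},\qquad E_1=\av{u^2}+\av{v^2}.
\label{fisher}
\end{equation}
The first formula is a case of the Fisher information identity for Lyapunov
exponents \cite{baxendale,bbps}. It shows that $\Lambda\ge0$, with equality if
$g$ is constant. We exclude that trivial case from now on.

Let $V=\av{g^2}-\av g^2$. The functions $f'$ and $f''$ are orthogonal and have
mean zero. Moreover $\av{f''g}=-\Lambda$ and $\av{f'g}=-\av{fg'}=J-1$. Bessel's
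inequality therefore yields
\begin{equation}
\frac{\Lambda^2}{E_2}+\frac{(J-1)^2}{E_1}\le V .
\label{proj}
\end{equation}
Under (\ref{budget}) we have $0.95E_2\le\eps$ and $E_1\le\eps$, so that
\begin{equation}
0.95\Lambda^2\le\eps V-(J-1)^2 .
\label{proj2}
\end{equation}

We will also use the fact that $g$ crosses each level between $g_0=\min g$ and
$g_1=\max g$ at least once in each direction. With the notation
$t_\pm=\max(\pm t,0)$, this gives
\begin{equation}
\av{\varphi(g)(g')_\pm}\ge\frac1{2\pi}\int_{g_0}^{g_1}\varphi(s)\,ds
\qquad\text{for }\varphi\ge0 .
\label{cross}
\end{equation}

Finally, a positive curve cannot be steep where it is small unless it bends
sharply. The first estimate below is an $L^2$ variant of Glaeser's inequality
\cite{glaeser}.

\begin{lemma}\label{slope}
Let $Q_\pm$ be the integral of $(f'')^2$ over the part of $[0,2\pi]$ where
$\pm f'>0$, and let $\bar u=-\min u>0$. Then
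\[
(f')_\pm^3\le\tfrac94Q_\pm f,\qquad 3\bar u^4\le Q_- .
\]
\end{lemma}

\begin{pf}
If $f'(x)>0$, let $x_0$ be the last zero of $f'$ before $x$. By the
Cauchy-Schwarz inequality,
\[
f'(x)^{3/2}=\tfrac32\int_{x_0}^x\sqrt{f'}\,f''
\le\tfrac32\sqrt{(f(x)-f(x_0))Q_+}\le\tfrac32\sqrt{f(x)Q_+}.
\]
If $f'(x)<0$, use the first zero after $x$ instead.

Differentiating $gu=P-J$ gives $v=fu^2+f^2u'$. At a minimum of $u$ we thus have
$f'=-\bar u(1+s)$ with $s=f\bar u$. At that point
\[
\tfrac94Q_-\ge|f'|^3/f=\bar u^4(1+s)^3/s\ge\tfrac{27}4\bar u^4 .
\]
\end{pf}

\section{\label{sec:var}Weak and Moderate Noise}

In view of (\ref{proj2}), a bound on $V$ in terms of $J$ gives a bound on the
rate. We prove two such bounds. The first is accurate enough to separate the
two types even as $\eps\to0$, where their best rates may differ only at order
$\eps^3$. Its proof begins with the level-crossing device familiar from the
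work of Modica and Mortola \cite{modica}.

\begin{lemma}\label{varone}
Let $\kappa=16/(3\pi)$. There is a number $w$ with
$0<w\le\min(\Lambda/J,E_1)$ such that
\[
V\le\frac{J^2w}{1+\kappa^2w^2}.
\]
\end{lemma}

\begin{pf}
Write $[g_0,g_1]=[m-R,m+R]$, and note that $m\ge R$ because $g$ is positive.
Set
\[
\omega=R^2-(g-m)^2\ge0,\qquad\Omega=\av{\omega P},\qquad w=\frac{R^4}{4J\Omega}.
\]
By (\ref{null}) we have $\av{\omega P^2}=J\Omega$, and so
$\av{\omega(P-J)^2}=J^2\av\omega-J\Omega$.

Inequality (\ref{cross}) gives $\av{\sqrt\omega\,P|u|}\ge R^2/2$. Applying the
Cauchy-Schwarz inequality in two ways, we get $R^4/4\le\Omega\av{u^2P}$ and
$R^4/4\le J\Omega\av{u^2}$. By (\ref{fisher}), $w\le\Lambda/J$ and $w\le E_1$.

A second use of (\ref{cross}) gives
\[
\av{\omega P|P-J|}=\av{\omega g|g'|}\ge\frac{4R^3m}{3\pi}\ge\frac{4R^4}{3\pi}.
\]
The square of the left side is at most $J\Omega\,(J^2\av\omega-J\Omega)$.
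Solving for $\av\omega$, we find
\[
\av\omega\ge\frac\Omega J+\frac{16R^8}{9\pi^2J^3\Omega}=\frac{R^4}{4V_*},
\qquad V_*=\frac{J^2w}{1+\kappa^2w^2}.
\]
Hence $V\le\av{(g-m)^2}=R^2-\av\omega\le R^2-R^4/(4V_*)\le V_*$.
\end{pf}

Assume (\ref{budget}) for the rest of this section. Lemma \ref{varone} implies
$V\le J^2/(2\kappa)\le J^2/3.395$. Inserting this into (\ref{proj2}) and
maximizing over $J$, we obtain
\begin{equation}
\Lambda^2\le\frac{\eps}{0.95\,(3.395-\eps)}\qquad(\eps\le2.5).
\label{boundB}
\end{equation}

For $\eps\le0.6$ this shows that $\Lambda\le1/2$, and we can then do better.
Put $j=1/J\le1$ and
\[
C=\Lambda^2j^2+(1-j)^2\ge\frac{\Lambda^2}{1+\Lambda^2}\ge0.8\Lambda^2 .
\]
Since $E_1\le E_2$, inequality (\ref{proj}) gives $E_2\ge CJ^2/V$. By Lemma
\ref{varone} and (\ref{budget}),
\[
\eps\ge0.95\,C\,(w^{-1}+\kappa^2w)+0.05\,w .
\]
The right side decreases in $w$ on $0<w\le\Lambda j$, because there $w^2\le C$
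and $\kappa^2w^2\le\kappa^2/4<0.73$. We may thus replace $w$ by $\Lambda j$.
Using $0.95\cdot0.8\,\kappa^2>2.19$, we find
\[
\frac\eps\Lambda\ge\gamma j+\frac{0.95(1-j)^2}{\Lambda^2}
\ge\gamma-\frac{\gamma^2\Lambda^2}{3.8},
\qquad\gamma=1+2.19\Lambda^2\le1.55 .
\]
As $\gamma^2/3.8<0.64$, it follows that
\begin{equation}
\Lambda+1.55\Lambda^3\le\eps\qquad(\eps\le0.6).
\label{boundA}
\end{equation}

The second variance bound uses Lemma \ref{slope}, which prevents the density
from being small where $g$ is small.

\begin{lemma}\label{vartwo}
If (\ref{budget}) holds with $\eps\le10$, then $V\le0.03J^2+0.53J+0.24$.
\end{lemma}

\begin{pf}
Let $\eta=0.45$. Lemma \ref{slope} gives
$\bar u^4\le2\pi E_2/3<22.1<\eta^{-4}$. With $p=P/J$ and $L=\eta J$, the
relation $P=J+gu$ then yields
\[
p\ge1-g/L .
\]
This time define $m$ and $R\ge0$ by $[m-R,m+R]=[\max(g_0,L),\max(g_1,L)]$, so
that $m\ge R+L$. Set $\omega=R^2-(g-m)^2$ and $G=L(L+2R)$. Let
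$\chi=G+2\omega(2R+L)/R$ where $|g-m|<R$, and $\chi=0$ elsewhere. We claim that
\begin{equation}
\omega+Gp\ge\chi\,p(1-p)_+ .
\label{pointwise}
\end{equation}
At a point with $g<L$ we have $m=R+L$ and $\chi=0$, and
\[
-\omega=(L-g)(L+2R-g)\le G(1-g/L)\le Gp .
\]
At all other points $\omega\ge0$, so only the case $|g-m|<R$, $p<1$ remains.
There
\[
\frac{\omega+Gp}{p(1-p)}=\frac\omega p+\frac{\omega+G}{1-p}
\ge\left(\sqrt\omega+\sqrt{\omega+G}\right)^2\ge\chi,
\]
where the last step uses $\omega+G\ge\omega(1+G/R^2)=\omega(R+L)^2/R^2$. This
proves (\ref{pointwise}).

By (\ref{basic}), $p(1-p)_+=g(g')_-/J^2$. We average (\ref{pointwise}) and
apply (\ref{cross}), noting that $\av p=1/J$ and
$\int\chi g\,dg=\frac23mR(2R+L)(4R+3L)$. With $r=R/J$ the result is
\begin{equation}
V\le R^2-\av\omega\le A(r)J^2+\eta(\eta+2r)J,\qquad
A(r)=r^2-\frac{r(r+\eta)(2r+\eta)(4r+3\eta)}{3\pi}.
\label{Ar}
\end{equation}
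To eliminate $r$, write $r=0.36+t$. Then
\begin{align*}
3\pi A&\le-0.273r+6.793r^2-8.1r^3-8r^4\\
&\le0.27-0.024312\,t-t^2(8.1758+19.62\,t+8t^2).
\end{align*}
For $-0.36\le t\le0$ the bracket is positive and the right side is below
$0.28$. Together with the case $t\ge0$, this gives $A\le0.03-0.86\,t_+^2$.
Eq.~(\ref{Ar}) now implies
\[
V\le0.03J^2+0.5265J+0.9Jt_+-0.86(Jt_+)^2 ,
\]
and the last two terms sum to at most $0.81/3.44<0.24$.
\end{pf}

Inserting Lemma \ref{vartwo} into (\ref{proj2}) and maximizing over $J$ gives
\begin{equation}
\Lambda^2\le B(\eps):=\frac1{0.95}\left[\frac{(2+0.53\eps)^2}{4(1-0.03\eps)}
+0.24\eps-1\right]\qquad(\eps\le10).
\label{boundC}
\end{equation}

\section{\label{sec:strong}Strong Noise}

For large $\eps$ we bound the rate directly. The next lemma does not assume
(\ref{budget}).

\begin{lemma}\label{stronglemma}
Every Type I curve satisfies $\Lambda^2\le\frac{4\pi}5E_2$.
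\end{lemma}

\begin{pf}
Let $\mu=(4\pi E_2/5)^{1/2}$, so that $Q_++Q_-\le\frac52\mu^2$. By Lemma
\ref{slope}, $\bar u^2<\mu$. Define two positive functions of $g$,
\[
\alpha=\min(\bar u,J/g),\qquad\zeta=\mu/\alpha-\alpha .
\]
We will show that at every point
\begin{equation}
u^2-\tfrac32u_+v\le\mu+\zeta u .
\label{cert}
\end{equation}
This suffices. Indeed $\av{\zeta uP}=\av{\zeta g'}=0$, and $\av{u_+vP}=0$ by
(\ref{null}), since $u>0$ exactly when $P>J$. Multiplying (\ref{cert}) by $P$
and averaging thus gives $\Lambda\le\mu$.

Suppose first that $u\le0$. Since $u=(P-J)/g>-J/g$, we have $u\ge-\alpha$.
Hence $u^2-\zeta u-\mu=(u+\alpha)(u-\mu/\alpha)\le0$, as required.

Now suppose that (\ref{cert}) fails at a point with $u>0$. Using $v=u-f'$ and
then the inequality of arithmetic and geometric means, we get
\[
\frac32f'>2\cdot\frac u4+3\cdot\frac{\mu}{3u}+\zeta
\ge6\left(\frac{\mu^3\zeta}{432\,u}\right)^{1/6}.
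\]
Also $1/f=u+J/g\ge2\sqrt{u\alpha}$. With $s=\alpha^2/\mu\in(0,1)$, Lemma
\ref{slope} gives
\[
Q_+\ge\frac49\frac{(f')^3}{f}>\frac{128\sqrt3}{81}\sqrt{\mu^3\alpha\zeta}
>2.73\,\mu^2\sqrt{1-s},\qquad Q_-\ge3\mu^2s^2 .
\]
For $s\le1/2$ we have $\sqrt{1-s}\ge1-0.586s$, so
$2.73\sqrt{1-s}+3s^2\ge2.73-1.6s+3s^2>2.51$. For $s\ge1/2$ we have
$\sqrt{1-s}\ge\sqrt2(1-s)$, so the same sum is at least $3.86(1-s)+3s^2>2.6$.
Either case contradicts $Q_++Q_-\le\frac52\mu^2$.
\end{pf}

Since $\lambda=-2\pi\Lambda$ and $E_2=\sigma^2\|\Delta''\|^2/(16\pi^3)$, Lemma
\ref{stronglemma} is the inequality of Theorem \ref{large}. Admissible Type I
curves thus have $|\lambda|\le\sigma/\sqrt{5c}$. Together with Section
\ref{sec:sine} and the existence of minimizers, this proves that theorem.

\section{\label{sec:compare}Comparison of the Rates}

We can now prove Theorem \ref{main}. Under (\ref{weights}), every admissible
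Type I curve satisfies (\ref{budget}). We check in four ranges of $\eps$ that
the resulting bound on $\Lambda$ lies strictly below the rate $\eps h(\eps)$ of
the sinusoid. Throughout we use Lemma \ref{hlemma} and the values
(\ref{values}).

\emph{The range $0<\eps\le0.6$.} Here $1.55h^2\ge1.55\,h(1)^2>1$, so
\[
\eps h+1.55(\eps h)^3>\eps h\,(1+\eps^2)\ge\eps .
\]
Thus $\eps h$ exceeds the largest $\Lambda$ allowed by (\ref{boundA}).

\emph{The range $0.6\le\eps\le2.5$.} By (\ref{boundB}), $(\Lambda/\eps)^2$ is at
most the convex function $[0.95\,\eps(3.395-\eps)]^{-1}$. Its values at
$\eps=0.6$, $1$ and $2.5$ are below $0.628$, $0.440$ and $0.471$. On the other
hand, $h^2>0.667$ on $[0.6,1]$ and $h^2>0.4719$ on $[1,2.5]$.

\emph{The range $2.5\le\eps\le10$.} The function $B$ in (\ref{boundC}) is a
power series with non-negative coefficients, so $\eps^{-1.3}B(\eps)$ is convex
in $\ln\eps$. Its values at $\eps=2.5$, $5$ and $10$ are below $0.83$, $0.86$
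and $1.08$. The corresponding quantity for the sinusoid is $\eps^{0.7}h^2$. It
is increasing for $\eps\ge2.5$, since its logarithmic derivative in $\ln\eps$
is at least $0.7-h>0$. It therefore exceeds $0.89$ on $[2.5,5]$ and $1.088$ on
$[5,10]$.

\emph{The range $\eps\ge10$.} Lemma \ref{stronglemma} and (\ref{budget}) give
$\Lambda^2/\eps\le4\pi/4.75<2.646$. The function $\eps h^2$ is increasing here,
and $10\,h(10)^2>2.652$.

In each range the bound on $\Lambda$ depends only on $\eps$, so the strict
inequality survives taking the supremum over Type I curves. Minimizers of
$\lambda$ exist by the appendix, with or without the condition $\Delta(0)=0$.
Since $\Delta_0$ belongs to both classes, no minimizer is of Type I. This
proves Theorem \ref{main}.

\section{\label{sec:weak}Constraint Parameters and the Weak-Noise Optimum}

We next determine the global minimizers as $\sigma\to0$, without assuming
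(\ref{weights}). In the statement, curves are identified up to a translation
and a change of sign, and limits are taken in $H^2$.

\begin{theorem}\label{small}
Let $b\ge0$ and $c>0$, and let $\sigma\to0$.

(i) If $0<a<64\pi^4c$, the minimizers of $\lambda$ among admissible curves
satisfy
\[
\Delta=-\sqrt{\frac2N}\left[\sin2\pi\theta
-\frac{\pi\sigma^2\cos6\pi\theta}{4(144\pi^4c-a)}\right]+o(\sigma^2).
\]

(ii) If $a=0$, put $\tilde b=b/(4\pi^2c)$. The minimizers among admissible
curves with $\Delta(0)=0$ converge to
\[
\sqrt{2/N}\,(K+\sin2\pi\theta),\qquad
K^2=\min\left\{1,\frac{(3\tilde b-37)_+}{32}\right\}.
\]
If $\tilde b>23$ and the condition $\Delta(0)=0$ is dropped, then for all small
$\sigma$ every minimizer is of Type I.
\end{theorem}

\begin{pf}
Put $\delta=2\eps$ and $f=\sqrt\delta\,\phi$. The constraint becomes
\[
\|\phi\|^2:=N^{-1}\av{a\phi^2+4\pi^2b(\phi')^2+16\pi^4c(\phi'')^2}\le\tfrac12 .
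\]
It confines $\phi$ to a bounded subset of $H^2$ if $a>0$ or if $\phi$ has a
zero.

We first justify an expansion of the rate on bounded subsets of $H^2$. Let
$D=\phi^2\,d/dx$ and $k=\phi P/J$. By the appendix, $k-\delta Dk=\phi$ where
$\phi\ne0$, and averaging Eq.~(\ref{ito}) gives $1/J=1-\delta\av{\phi'k}$. Thus
\[
\Lambda=\frac{-\delta\av{\phi''k}}{1-\delta\av{\phi'k}} .
\]
Write $k=\phi+\delta D\phi+\delta^2r$. The remainder $r$ is continuous, vanishes
where $\phi$ does, and elsewhere solves $r-\delta Dr=D^2\phi$. Multiplying by
$r$ and integrating over each component of $\{\phi\neq0\}$, we obtain
\[
\av{(1+\delta\phi\phi')r^2}=\av{rD^2\phi}.
\]
So $r$ is bounded in $L^2$ for small $\delta$. For smooth $\xi$ we have
$\av{(r-D^2\phi)\xi}=-\delta\av{r(\phi^2\xi)'}$, and hence $r-D^2\phi\to0$
weakly. It follows that
\begin{equation}
\Lambda=\delta\av{(\phi')^2}+\delta^2\av{\phi(\phi')^3}+\delta^3\rho_\delta(\phi),
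\label{expand}
\end{equation}
where $\rho_\delta$ is uniformly bounded. If in addition $\phi\to\phi_*$
strongly in $H^2$, then
\[
\rho_\delta(\phi)\to-\av{\phi_*^4(\phi_*'')^2}+2\av{\phi_*^2(\phi_*')^4}
+\av{(\phi_*')^2}\av{\phi_*^2(\phi_*')^2}.
\]
For $\phi_*=K+\sin x$ this limit is $-(4K^4+10K^2+1)/8$.

Now consider the quadratic form $\mathcal Q(\phi)=\|\phi\|^2-\av{(\phi')^2}$.
Its multiplier on the $n$th Fourier mode is $(n^2-1)(16\pi^4cn^2-a)/N$. Its
kernel consists of the first harmonics, together with the constants if $a=0$,
and it is coercive in $H^2$ on the remaining modes. After a translation and a
change of sign, write
\[
\phi=K+A\sin x+\delta\psi,\qquad d=\tfrac12-\|\phi\|^2\ge0 .
\]
Here $\psi$ is orthogonal to the kernel, $A,K\ge0$, and $K=0$ if $a>0$. The
functional $\av{\phi(\phi')^3}$ is Lipschitz on bounded sets and vanishes at
$K+A\sin x$, so (\ref{expand}) gives
\[
\Lambda=\delta/2-\delta d-\delta^3\mathcal Q(\psi)
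+O\big(\delta^3(1+\|\psi\|_{H^2})\big).
\]
An optimal curve does at least as well as the sinusoid, whose rate is
$\delta/2-O(\delta^3)$. For optimal curves, therefore, $\psi$ is bounded in
$H^2$, $d=O(\delta^2)$ and $A=1+O(\delta^2)$.

The gradient of $\av{\phi(\phi')^3}$ is $-2(\phi')^3-6\phi\phi'\phi''$, which
equals $3K\sin2x-2\cos3x$ at $\phi=K+\sin x$. Consequently
\[
\Lambda=\delta/2-\delta d+\delta^3\,[F(K,\psi)+o(1)],
\]
where
\[
F(K,\psi)=\av{(3K\sin2x-2\cos3x)\psi}-\mathcal Q(\psi)-\frac{4K^4+10K^2+1}8 .
\]
Any fixed pair $(K,\psi)$ is realized with $d=0$ by adjusting $A$. If $K<1$ the
resulting curve has a zero for small $\delta$, while an optimal curve with a
zero has $K\le1+o(1)$. Along optimal curves, then, $F$ tends to its maximum over
$\psi$ with $K=0$ in case (i), and over $\psi$ and $0\le K\le1$ in case (ii).

In case (i), $\mathcal Q(\cos3x)=4(144\pi^4c-a)/N$. By coercivity $\psi$
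converges to the unique maximizer $-N\cos3x/[8(144\pi^4c-a)]$. Since
$\delta=2\pi\sigma^2/N$, this is the stated expansion.

In case (ii), $\mathcal Q(\sin2x)=6/(1+\tilde b)$ and
$\mathcal Q(\cos3x)=36/(1+\tilde b)$, so
\begin{equation}
8\max_\psi F(K,\psi)=(1+\tilde b)\left(\frac34K^2+\frac1{18}\right)
-(4K^4+10K^2+1).
\label{Gamma}
\end{equation}
This is a strictly concave function of $K^2$, maximal at
$K^2=(3\tilde b-37)_+/32$, which gives the stated limit. If $\tilde b>23$, the
maximum lies at some $K>1$ and exceeds the maximum over $K\le1$. For small
$\sigma$, some admissible curve then outperforms every admissible curve that
has a zero. The unrestricted minimizers have no zero, and so they are of
Type I.
\end{pf}

After a shift of phase that restores $\Delta(0)=0$, the expansion in (i) is the
one derived formally in \cite{AE}. The theorem shows that in this range of $a$
it describes the global optimum. The polynomial $4K^4+10K^2+1$ also appears in
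\cite{AE}, where it selects $K=0$. The other term in (\ref{Gamma}) is of the
same order and comes from the second and third harmonics. It leaves the
conclusion of \cite{AE} intact for the weights considered there. Once
$\tilde b$ passes $37/3$, however, the negative lobe of the limiting optimum
shrinks, and at $\tilde b=23$ the limit becomes the canonical Type I shape
$1-\cos2\pi\theta$.

\section*{Discussion}

Under condition (\ref{weights}), the advantage of Type II resetting holds at
every noise amplitude and against every admissible Type I competitor. When
$a=0$ it begins as a relative difference of order $\sigma^4$, and for strong
noise it grows to a factor of order at least $\sigma/\ln\sigma$.

Condition (\ref{weights}) is sufficient, and we do not expect it to be sharp.
For $a=0$ we have proved optimality of Type II at all noise amplitudes when
$\tilde b\le1/19$, and disproved it when $\tilde b>23$. The intermediate range
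remains open, as does the exact optimal shape away from weak noise. We have
left out the case $c=0$, in which the constraint does not favor the first
harmonic. There the leading weak-noise rate of the normalized curve
$\sin2\pi n\theta$ is proportional to $n^2/(a+4\pi^2bn^2)$, which does not
decrease with $n$; for $b=0$ this was noted in \cite{hata}.

Our results concern the phase equation. How well that equation represents a
given limit-cycle oscillator is a separate question \cite{yoshimura},
particularly when the noise is strong. It would also be interesting to know
whether the identities of Section \ref{sec:id} have useful counterparts for
temporally correlated input.

\appendix*
\section{Existence of the density and of minimizers}

Let $f$ be any periodic $C^1$ function. In the It\^o form, which makes sense at
zeros of $f$, the stationary equation is $(f^2P)'=(1+ff')P-J$. We solve it
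first with unit current:
\begin{equation}
(f^2p)'=(1+ff')p-1 .
\label{ito}
\end{equation}
Let $x_t$ be the solution of $\dot x=f(x)^2$ that starts at $x$, and define
\begin{equation}
p(x)=\int_0^\infty\exp\left(-t+\int_0^t(ff')(x_s)\,ds\right)dt
=\frac1{f(x)}\int_0^\infty e^{-t}f(x_t)\,dt .
\label{pformula}
\end{equation}
The second form holds when $f(x)\ne0$, since the inner integral then equals
$\ln[f(x_t)/f(x)]$. At zeros of $f$ we have $p=1$.

Complete turns around the circle contribute nothing to the inner integral. On
the remaining part of the path $f^2ds=dx$, so the Cauchy-Schwarz inequality
bounds that integral by $\sqrt{2\pi E_1t}$. By dominated convergence, $p$ is
positive and jointly continuous in $x$ and $f\in C^1$.

Where $f\neq0$, differentiation along the flow gives $f^2(fp)'=fp-f$, which is
(\ref{ito}). At a zero $x_*$ of $f$ we have $f^2p=O(|x-x_*|^2)$, so both sides
of (\ref{ito}) vanish. Thus $P=p/\av p$ is a stationary density, with
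$J=1/\av p$.

For uniqueness, let $q$ be a continuous periodic solution of
$(f^2q)'=(1+ff')q$. It vanishes at the zeros of $f$. Elsewhere
$(fq)(x_t)=e^t(fq)(x)$, and boundedness forces $q=0$. Every continuous
stationary solution is therefore a multiple of $p$.

If $f_n\to f$ weakly in $H^2$, then $f_n\to f$ in $C^1$ and $f_nP_n\to fP$
uniformly. Hence the rates $-\av{f_n''f_nP_n}$ converge to the rate of $f$.

Finally, take admissible $f_n$ whose rates tend to the supremum, which is at
least $\eps h(\eps)>0$. Since $c>0$, both $E_2$ and $\max|f_n'|$ are bounded.
If $|\av{f_n}|\to\infty$ along a subsequence, then $\min|f_n|\to\infty$, and
Eq.~(\ref{FP}) gives
\[
\Lambda(f_n)=\av{(P_n-J_n)f_n'/f_n}=\av{P_nf_n'/f_n}\to0,
\]
which is impossible. So $f_n$ is bounded in $H^2$, and a subsequence converges
weakly. The limit is admissible and attains the supremum. The condition
$f(0)=0$, if imposed, also passes to the limit.

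\end{document}
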